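# Enforcing AUC Fairness on Intervals of Percentiles Collapses Optimal Scores into Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness of predicted scores is often measured by AUC-type statistics, on the whole population or on an interval of percentiles, and imposed as a constraint while a squared or logistic loss is minimized. Under statistical parity, the solution of this problem is given by a Wasserstein barycenter. We show that AUC-based constraints behave very differently. For any number of groups and any positive tolerance, with or without access to the sensitive attribute, no score with a density is optimal unless fairness costs nothing. We then solve the problem for partial group AUC fairness between two observed groups. The optimum moves individuals onto finitely many tied values and breaks the ties by group, and a shortest-path algorithm approximates it to any accuracy. For small corrections, we find the exact leading cost and prove that the ties form a locally periodic pattern. The cost can be as low as $9/16$ of that of any smooth adjustment. For groups of comparable size, between $1/4$ and $9/32$ of the correction disappears when ties are broken at random.

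## 1 Introduction

Many high-stakes decisions rely on predicted scores whose acceptance threshold is not known at training time. Fairness is then imposed on the scores themselves. One approach is statistical parity, which asks all groups to have the same score distribution. A weaker and widely used approach compares random pairs. For instance, *group AUC fairness* asks that a random member of one group outrank a random member of another with probability one half (Vogel et al., 2021; Yao et al., 2023).

He et al. (2026) restricted such requirements to an interval of percentiles, such as the applicants near an admission cutoff. They introduced partial statistical parity and *partial group AUC fairness*, minimized a pointwise loss subject to their constraints, and used three AUC-based constraints as baselines. Their algorithm finds a nearly KKT point of a surrogate problem. This leaves open a more basic question: *which score is such a method trying to approximate?* The answer is known for statistical parity. To our knowledge, it has not been known for AUC-based constraints.

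In school admissions, the answer is as follows. The optimal rule chooses finitely many grades. It lowers some applicants of the advantaged group to a grade, raises some applicants of the other group to the same grade, and places the latter first. Everyone else keeps their score. The reason is that an AUC sees only the order of the scores, while the loss sees only their values, so reordering inside a tie is free.

We establish this in three steps.

- **All AUC-based constraints force a collapse** (Theorem 4.1). At an optimum, every individual whose score is changed lands in a set of Lebesgue measure zero. The common assumption that scores have a density therefore excludes every optimum.
- **For two observed groups, the collapse is finite** (Theorem 5.3). We characterize the optimum on every percentile interval and at every tolerance. Although the problem is non-convex, it can be solved globally (Proposition 7.1).
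- **The price of a small correction is explicit** (Theorem 6.1). We determine its leading constant, the spacing of the ties, and the share of the correction that depends on tie-breaking.

These results concern the population problem with exact constraints and an unrestricted class of scores.

## 2 Related Works

AUC-based and pairwise fairness metrics were developed by Borkan et al. (2019), Beutel et al. (2019), Kallus and Zhou (2019), Narasimhan et al. (2020) and Vogel et al. (2021). Training methods were given by Yao et al. (2023) and He et al. (2026). When the objective is itself a ranking loss, only the order matters and the effect studied here does not arise. Cui et al. (2021) use dynamic programming to interleave two groups under such an objective. Our algorithm adds the score value and the pair count to a lattice-path representation of this kind.

Under statistical parity, Agarwal et al. (2019) gave reduction-based algorithms, and Chzhen et al. (2020) and Le Gouic et al. (2020) identified the optimum through a Wasserstein barycenter. Later work treats approximate parity (Chzhen and Schreuder, 2022; Wang et al., 2026), localized parity (Charpentier et al., 2026) and parity on a tail (Le et al., 2026). These are the closest characterizations. None covers a pairwise constraint.

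The optimal rule resembles *score banding* with minority preference, which has been studied in personnel selection (Cascio et al., 1991). There the bands are chosen in advance. Here they result from optimization.

Our proofs use the threshold representation of proper losses (Schervish, 1989; Ehm et al., 2016). The second-order argument in Lemma B.2 is analogous to the Goh (1966) condition in optimal control. The exchange in Lemma C.2 adapts the uncrossing idea of Aubry and Le Daeron (1983) to chains with inequality constraints.

## 3 Preliminary and Notations

A data point is a triplet $(\xi,\zeta,\gamma)$ of features, target and group. We assume that $\eta:=\mathbb E[\zeta\mid\xi]$ takes values in a compact interval $T$ of length $|T|>0$. A *score* $S$ is a $T$-valued function of $\xi$ and an independent random seed. Its excess risk is
$$
R(S):=\mathbb E\,\ell(\eta,S),\qquad \ell(\eta,s):=2\int_\eta^s(t-\eta)\,\omega(t)\,dt, \tag{1}
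$$
where $\omega$ is continuous and positive on $T$. The squared loss has $\omega=1$. The logistic loss, with $\zeta\in\{0,1\}$ and scores on the probability scale, has $\omega(t)=1/(2t(1-t))$ and $T\subset(0,1)$.

To describe limits of scores, we record how ties are broken.

**Definition 3.1.** A *ranked score* is a pair $(S,U)$, where $U$ is a function of $\xi$ and the seed, $U$ is uniform on $[0,1]$, and $S=Q(U)$ for a nondecreasing $Q:[0,1]\to T$. Risk is computed from $S$, and individuals are ordered by $U$.

We identify an ordinary score with the ranked score that breaks its ties at random. Conversely, let $\tau:[0,1]\to T$ be the increasing affine bijection. The ordinary score $(1-\varepsilon)S+\varepsilon\tau(U)$ has a bounded density and orders individuals as $U$ does. Its risk tends to $R(S)$ as $\varepsilon\to0$.

Hence, under constraints on the order, the infimum of the risk is the same over ranked scores, ordinary scores, and scores with a density. Restricting scores to $T$ loses nothing, since clipping $S$ while keeping $U$ can only reduce the risk.

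## 4 AUC-Based Fairness

Let $E,E'$ be events of positive probability determined by $(\zeta,\gamma)$. Let $\mathrm{AUC}(E,E')$ be the probability that an individual drawn from $E$ outranks an independent individual drawn from $E'$. An *AUC-based disparity* $\Phi$ is a finite linear combination of terms $\mathrm{AUC}(E,E')-\tfrac12$. Group AUC, inter-group pairwise and intra-group pairwise disparities all have this form.

Given finitely many such disparities, consider
$$
\min_{(S,U)} R(S)\quad\text{s.t.}\quad |\Phi_j|\le\kappa\ \text{ for all } j. \tag{2}
$$
The number of groups is arbitrary, and $\gamma$ need not be a component of $\xi$. The proof of the following theorem is in Section A.

**Theorem 4.1.** *Let $\kappa>0$. Problem (2) has an optimal ranked score. For every optimal ranked score, there is a Lebesgue-null set $\mathcal N\subset T$ such that*
$$
\Pr(S=\eta\ \text{ or }\ S\in\mathcal N)=1.
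$$
*If the optimal risk is positive, no score with a density is optimal. Along any minimizing sequence of scores with densities, the suprema of the densities tend to infinity.*

The optimal risk is positive whenever $\eta$ is atomless and violates a constraint.

The proof takes two adjacent short ranges of ranks. It reorders the first to improve accuracy. It gives the second the mirror order and compresses it into a tie. The two changes cancel to leading order in every AUC, and only the first affects the risk to that order.

## 5 Partial Group AUC Fairness

We now identify the null set in the basic two-group case.

**Assumption 5.1.** There are two groups, with probabilities $\pi_1,\pi_2>0$, and $\gamma$ is a component of $\xi$. Given $\gamma=k$, the variable $\eta$ has a continuous positive density $f_k$ on $T$, with CDF $F_k$.

Fix $\mathcal I=[\alpha,\beta)\subset[0,1]$ and put $b=\beta-\alpha>0$. An individual is *in $\mathcal I$* if the fraction of their own group ranked above them lies in $\mathcal I$. Let $A^{\mathcal I}$ be the probability that a random member of group 2 in $\mathcal I$ outranks a random member of group 1 in $\mathcal I$. The partial group AUC problem of He et al. (2026) is
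$$
P:=\min_{(S,U)}R(S)\quad\text{s.t.}\quad |A^{\mathcal I}-\tfrac12|\le\kappa . \tag{3}
$$
Here $\kappa=0$ is allowed, and $\mathcal I=[0,1)$ gives ordinary group AUC fairness.

Let $A_0$ be the value of $A^{\mathcal I}$ at $S=\eta$. If $\eta$ is feasible, there is nothing to solve. Otherwise, after exchanging the groups if necessary, the required *correction* is
$$
\Delta:=\tfrac12-\kappa-A_0>0.
$$

**Definition 5.2.** A *cap-and-floor rule with $n$ ties* is given by three strictly increasing sequences $(y_j),(t_j),(x_j)$ in $T$, with $y_j<t_j<x_j$ for $1\le j\le n$. Its score is
$$
S=\begin{cases}\min\big(\{\eta\}\cup\{t_j:\eta<x_j\}\big),&\gamma=1,\\[2pt] \max\big(\{\eta\}\cup\{t_j:\eta>y_j\}\big),&\gamma=2.\end{cases} \tag{4}
$$

The proof of the next theorem is in Section B.

**Theorem 5.3.** *Under Assumption 5.1, problem (3) has an optimal ranked score. Every optimum has the following properties.*

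*(a) Its score is almost surely a cap-and-floor rule with $1\le n<\infty$ ties, and $t_j=\mathbb E[\eta\mid S=t_j]$.*

*(b) Members of the two groups in $\mathcal I$ tie with positive probability, and almost every such tie is won by group 2.*

*(c) There is $\lambda>0$ such that, for $1\le j<n$,*
$$
\begin{aligned}
2\pi_1\int_{t_j}^{t_{j+1}}(x_j-t)_+\,\omega(t)\,dt&=\lambda\,\big(F_2(y_{j+1})-F_2(y_j)\big),\\
2\pi_2\int_{t_j}^{t_{j+1}}(t-y_{j+1})_+\,\omega(t)\,dt&=\lambda\,\big(F_1(x_{j+1})-F_1(x_j)\big).
\end{aligned}\tag{5}
$$

*Moreover, no ordinary score attains $P$, even if ties are allowed and broken at random.*

## 6 The Price of Fairness

We next let $\Delta\to0$ by varying $\kappa$. Let $\mathcal O$ be the intersection of the two closed intervals over which $\eta$ ranges among the members of each group in $\mathcal I$, when $S=\eta$. Assume that $\mathcal O$ has positive length.

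For $t\in T$, put $m_k=\pi_k\,\omega(t)f_k(t)$, $m=\min(m_1,m_2)$ and $M=\max(m_1,m_2)$. Define
$$
(K,\ w^*):=\begin{cases}
\Big(\tfrac89\big(m^{-1/2}+M^{-1/2}\big)^2,\ \ \tfrac49\big(m^{-1/2}+M^{-1/2}\big)^2\Big),&M\le4m,\\[6pt]
\Big(\dfrac1m+\Big(\dfrac{16}{mM^2}\Big)^{1/3},\ \ \Big(\dfrac{4}{m^2M}\Big)^{1/3}\Big),&M\ge4m.
\end{cases}\tag{6}
$$
Let $\rho(\mu)=\sqrt{w^*/\mu}$ if $\mu w^*\ge1$, and $\rho(\mu)=w^*/2+1/(2\mu)$ otherwise. Put $d^*=\rho(m_1)$ and $e^*=\rho(m_2)$. All these quantities are functions of $t$. Finally, let
$$
\mathcal K:=\int_{\mathcal O}(f_1f_2)^2K\,dt,\qquad \Lambda(t):=\frac{2b^2\Delta}{\mathcal K}\,f_1(t)f_2(t).
$$
The proof of the following theorem is in Section C.

**Theorem 6.1.** *Under Assumption 5.1, the following hold for any choice of optima as $\Delta\to0$.*

*(a) $P=(1+o(1))\,b^4\Delta^2/\mathcal K$.*

*(b) The number of ties is $n=\Theta(1/\Delta)$. For all but $o(n)$ indices $j$,*
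$$
(x_j-t_j,\ t_j-y_j,\ t_{j+1}-t_j)=\Lambda(t_j)\,(d^*,e^*,w^*)(t_j)+o(\Delta).
$$

*(c) Suppose $M\le4m$ throughout $\mathcal O$. Breaking the ties of the optimum at random lowers $A^{\mathcal I}$ by an amount between $(\tfrac14-o(1))\Delta$ and $(\tfrac9{32}+o(1))\Delta$.*

**Remark 6.2.** Consider a smooth adjustment $S=\eta+\Delta\varphi_\gamma(\eta)$ with fixed $C^1$ functions $\varphi_k$. To leading order, it raises $b^2A^{\mathcal I}$ by $\Delta\int_{\mathcal O}f_1f_2(\varphi_2-\varphi_1)$ and costs $\Delta^2\int(m_1\varphi_1^2+m_2\varphi_2^2)$. By Cauchy–Schwarz, its price is at least the expression in (a) with $K$ replaced by $K_0=1/m_1+1/m_2$. Formula (6) gives $K>K_0$ everywhere, and $K_0/K=9/16$ where $m_1=m_2$.

**Remark 6.3.** Where $m_1=m_2$, we have $d^*=e^*=\frac34w^*$, so three quarters of each group are moved onto ties. The pattern changes when the local ratio of the group sizes reaches $4:1$. Beyond it, the limiting pattern moves the entire smaller group onto ties.

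## 7 Global Optimization

The proof of the following proposition is in Section D.

**Proposition 7.1.** *Under Assumption 5.1, for every integer $r\ge1$, a shortest path in an acyclic graph with $O(r^5)$ arcs yields a feasible solution of (3) with risk at most $P+O(1/r)$. Each arc cost is a one-dimensional integral of $\ell$ against $f_1$ or $f_2$.*

## 8 Conclusion

Minimizing a pointwise loss under AUC-based constraints drives the adjusted scores onto a null set. For partial group AUC fairness between two observed groups, we determined this structure and its leading price. When the groups have comparable size, at least about a quarter of a small optimal correction is carried by tie-breaking alone. An audit of a flexible AUC-fair model should therefore also test it after a small perturbation of its scores. We do not know whether the null set in Theorem 4.1 can be taken countable in general.

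# Supplementary Materials

## A Proof of Theorem 4.1

Let $Z$ consist of $\eta$ and the finitely many ratios $\Pr(E\mid\xi)/\Pr(E)$ that occur in the constraints. It takes values in a compact set. Conditioning on the features gives
$$
\Phi_j=\mathbb E\big[\Theta_j(Z,Z')\operatorname{sign}(U-U')\big],
$$
where $\Theta_j$ is continuous and $(Z',U')$ is an independent copy of $(Z,U)$. Every coupling of $Z$ with a uniform variable can be realized using the seed.

**Existence.** An independent $U$ is feasible. Take a minimizing sequence. Along a subsequence, the laws of $(Z,U_i)$ converge weakly and, by Helly's theorem, $Q_i\to Q$ almost everywhere. The second marginal is always uniform, so $\mathbb E|Q_i(U_i)-Q(U_i)|\to0$. The discontinuities of $Q$ and of the sign have probability zero under the limit. Hence the risk, the disparities and the law of the score converge, and the limit is optimal.

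**A local improvement.** Fix an optimum, and let $\nu_u$ be the law of $Z$ given $U=u$. Call $u\in(0,1)$ *regular* if $Q$ is differentiable at $u$ and $u$ is a Lebesgue point of $v\mapsto\int\psi\,d\nu_v$ for every $\psi$ in a fixed countable dense set of continuous functions. Almost every $u$ is regular.

Suppose that some regular $u$ satisfies
$$
Q'(u)>0,\qquad \sigma^2:=\int(\eta-Q(u))^2\,d\nu_u>0 .
$$
Consider the windows $[u,u+h)$ and $[u+h,u+2h)$. Given that $U$ lies in either window, the law of $Z$ and the relative position of $U$ in that window converges to $\nu_u\otimes\mathrm{Unif}[0,1]$ as $h\to0$.

For each individual in a window, draw $Y\in[0,1]$ with density
$$
1+(\eta-Q(u))(2y-1)/|T| .
$$
In the first window, assign position $V=u+hY$ and score $Q(V)$. In the second, assign position $V=u+2h-hY$ and the constant score $Q(u+3h/2)$. Elsewhere keep $V=U$ and the old score. The new score is nondecreasing in the atomless variable $V$, so ranking by $V$ gives a ranked score.

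Only pairs in the same window change order. Before the change, each window contributes $o(h^2)$ to $\Phi_j$, because positions are asymptotically independent of $Z$. Afterwards, the two windows contribute $h^2(c_j+o(1))$ and $h^2(-c_j+o(1))$, where
$$
c_j=\iint\Theta_j(z,z')\,\mathbb E[\operatorname{sign}(Y-Y')\mid z,z']\,d\nu_u(z)\,d\nu_u(z').
$$
Thus every disparity changes by $o(h^2)$.

Uniformly for $|v-u|\le2h$,
$$
\ell(\eta,Q(v))=\ell(\eta,Q(u))+2\omega(Q(u))\,(Q(u)-\eta)\,Q'(u)\,(v-u)+o(h).
$$
The second window therefore changes the risk by $o(h^2)$. Since $\mathbb E[Y\mid Z]-\frac12=(\eta-Q(u))/(6|T|)$, the first changes it by
$$
-\frac{\omega(Q(u))\,Q'(u)\,\sigma^2}{3|T|}\,h^2+o(h^2).
$$

**Restoring feasibility.** With probability $\varepsilon$, send each individual to the top or the bottom of the ranking, with equal probabilities. Give them the corresponding endpoint of $T$ as a score, and order them at random there. This multiplies every $\Phi_j$ by $(1-\varepsilon)^2$ and costs $O(\varepsilon)$. Since $\kappa>0$, some $\varepsilon=o(h^2)$ restores feasibility. For small $h$ the risk has strictly decreased, which is a contradiction.

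**Conclusion.** Almost surely, $S=\eta$ or $Q'(U)=0$. The set $\mathcal N=Q(\{Q'=0\})$ is Lebesgue-null, being the image of a set on which the derivative vanishes. If the optimal risk is positive, then $\Pr(S\in\mathcal N)>0$, so $S$ has no density. Finally, a minimizing subsequence with uniformly bounded densities would, by the existence argument, produce an optimum with a density. ∎

## B Proof of Theorem 5.3

### B.1 An equivalent formulation

Let $a_k=F_k^{-1}$ and $B=(u_0,u_1)=(1-\beta,1-\alpha)$. For nondecreasing $q_1,q_2:(0,1)\to T$, let $H_k$ be the CDF with quantile function $q_k$. Define
$$
L:=\sum_k\pi_k\int_0^1\ell(a_k(u),q_k(u))\,du,\qquad N:=\mathrm{Leb}\{(u,v)\in B^2:q_1(u)\le q_2(v)\}.
$$
We regard these as functions of either $q$ or $H$. By (1) and Fubini's theorem,
$$
L=\sum_k2\pi_k\int_T\omega(t)\int_{F_k(t)}^{H_k(t)}(a_k(u)-t)\,du\,dt. \tag{7}
$$
In particular, $L$ is convex in $H$. With $\phi(u)=\min\{(u-u_0)_+,b\}$,
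$$
N=\int\phi(H_1(t))\,d\phi(H_2(t))=\int\big(b-\phi(H_2(t-))\big)\,d\phi(H_1(t)).
$$
So $N$ is Lipschitz in $H$ for the supremum norm.

Let $H^\varepsilon=(1-\varepsilon)H+\varepsilon F$. Convexity of $L$ and the two expressions for $N$ give
$$
L(H^\varepsilon)\le(1-\varepsilon)L(H),\qquad |N(H^\varepsilon)-N(H)|\le\varepsilon G(H)+\varepsilon^2, \tag{8}
$$
where
$$
G(H):=\int|H_1-F_1|\,dH_2+\int|H_2(t-)-F_2(t)|\,dH_1(t)\le2 .
$$

**Lemma B.1.** *We have*
$$
P=\min\{L(q):N(q)\ge b^2(\tfrac12-\kappa)\}>0, \tag{9}
$$
*and the constraint is tight at every minimizer. Problem (3) has an optimum. Every optimum satisfies $S=q_\gamma(F_\gamma(\eta))$ for a minimizer $q$ of (9), and gives group 2 almost every tie between members of different groups in $\mathcal I$.*

*Proof.* Under almost everywhere convergence of $q$, the functional $L$ is continuous and $N$ is upper semicontinuous. Helly's theorem gives a minimizer. Its value is positive because $q=a$ is infeasible, and (8) shows that the constraint is tight.

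Use the score $q_\gamma(F_\gamma(\eta))$, and break ties first in favor of group 2 and then by $\eta$. This ranked score has risk $L$ and $A^{\mathcal I}=N/b^2=\frac12-\kappa$.

Conversely, take any feasible ranked score, with group quantile functions $q_k$. Then $b^2A^{\mathcal I}\le N(q)$, with equality only if group 2 wins almost all the stated ties. The only term of $\ell(\eta,s)$ involving both variables is $-2\eta\int^s\omega$. The rearrangement inequality therefore gives $R(S)\ge L(q)$, with equality only for the comonotone coupling $S=q_\gamma(F_\gamma(\eta))$. ∎

### B.2 The groups cannot alternate quickly

Fix a minimizer $q$ of (9). A *switch* consists of nondegenerate closed intervals $I,J,I',J'\subset B$ such that, pointwise,
$$
q_1(I)\le q_2(J)<q_1(I')\le q_2(J').
$$
Its *widths* are $p=\max q_1(I')-\min q_1(I)$ and $p'=\max q_2(J')-\min q_2(J)$. Two switches are *separated* if every score in one is strictly below every score in the other. Put $C_0=\max_k\pi_k\max\omega/\min f_k$.

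Let $\chi_I$ be the CDF of $q_1(u)$ for $u$ uniform on $I$. Define $\chi_{I'}$ likewise, and define $\chi_J,\chi_{J'}$ using $q_2$. For small $x,y$ of either sign, the functions
$$
H_1+x(\chi_I-\chi_{I'}),\qquad H_2+y(\chi_{J'}-\chi_J) \tag{10}
$$
are CDFs. They only redistribute the mass belonging to $B$, so $\phi(H_k)$ changes by the same amount as $H_k$. By bilinearity, $N$ changes by exactly
$$
\nu x+\nu'y-xy,\qquad\text{for some }\nu\ge|J|,\ \ \nu'\ge|I'|. \tag{11}
$$
By (7) and Taylor's theorem, $L$ changes by $gx+g'y$ plus a remainder in $[0,\ C_0(px^2+p'y^2)]$. Here
$$
g=2\pi_1\int\omega(t)\,\big(a_1(H_1(t))-t\big)\,(\chi_I-\chi_{I'})(t)\,dt, \tag{12}
$$
and $g'$ is analogous.

**Lemma B.2.** *Suppose a switch exists. There is $\lambda>0$ with $\lambda G(H)\ge P$ such that $g=\lambda\nu$ and $g'=\lambda\nu'$ for every switch. Among pairwise separated switches, at most one has $pp'<\lambda^2/(4C_0^2)$.*

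*Proof.* If two of the ratios $g/\nu$ and $g'/\nu'$ differed, a combination of the two perturbations would raise $N$ and lower $L$ to first order. So all these ratios have a common value $\lambda$.

Apply (10) with small $x>0$ and $y=0$. Then mix with $F$, using $\varepsilon=\nu x/(G(H)+\theta)$ for a fixed $\theta>0$. The first step changes $G$ by $O(x)$, so the result is feasible by (8). Its risk is at most $P+\lambda\nu x-\varepsilon P+O(x^2)$. Optimality gives $\lambda(G(H)+\theta)\ge P$. Thus $\lambda>0$, and $\theta\to0$ gives $\lambda G(H)\ge P$.

Suppose two separated switches both have $pp'<\lambda^2/(4C_0^2)$. Their perturbations have no cross terms in $L$ or $N$. The change in $L-\lambda N$ is therefore at most
$$
\sum_{i=1}^2\big[C_0(p_ix_i^2+p_i'y_i^2)+\lambda x_iy_i\big].
$$
Each summand is indefinite, so the sum is negative definite on a two-dimensional subspace. This subspace contains a nonzero vector that annihilates the linear part of the change in $N$. Move by $\varepsilon$ times this vector, and adjust $x_1$ by $O(\varepsilon^2)$ to leave $N$ exactly unchanged. For small $\varepsilon$, the value of $L$ strictly decreases, which is a contradiction. ∎

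### B.3 Completing the proof

**A finite staircase.** For $v\in B$, let $X(v)=\sup\{u\in B:q_1(u)\le q_2(v)\}$, with $\sup\emptyset=u_0$. This function is nondecreasing.

Suppose it takes infinitely many values. For any $r$, choose $v_1<\dots<v_{2r}$ with strictly increasing values of $X$. Put $J_i=[v_{2i-1},v_{2i}]$, and choose a closed interval $I_{i+1}$ inside $(X(v_{2i}),X(v_{2i+1}))$. Then
$$
q_2(J_i)<q_1(I_{i+1})\le q_2(J_{i+1}).
$$
This gives arbitrarily many separated switches. Their score ranges are disjoint, so $\sum\sqrt{pp'}\le|T|$, contradicting Lemma B.2.

Hence $X$ is a step function. Since $N>0$, there are $n\ge1$ and numbers
$$
u_0<\bar x_1<\dots<\bar x_n\le u_1,\qquad u_0\le\bar y_1<\dots<\bar y_n<u_1
$$
such that the set defining $N$ is $\bigcup_j(u_0,\bar x_j)\times(\bar y_j,u_1)$, up to a null set. Put
$$
t_j=q_2(\bar y_j+),\qquad x_j=a_1(\bar x_j),\qquad y_j=a_2(\bar y_j).
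$$
Then
$$
q_1(u)\le t_j\ \text{ for }u<\bar x_j,\qquad q_2(v)\ge t_j\ \text{ for }v>\bar y_j. \tag{13}
$$
For $u\in(\bar x_j,\bar x_{j+1})$ and $v\in(\bar y_j,\bar y_{j+1})$, we have $t_j\le q_2(v)<q_1(u)\le t_{j+1}$. So $(t_j)$ is strictly increasing.

**The rule.** Every nondecreasing pair satisfying (13) is feasible for (9). The unique pointwise minimizer of the loss under (13) is given by (4), and it is nondecreasing. Hence it equals $q$ almost everywhere.

Small changes of $t_j$ preserve feasibility. The derivative of the risk in $t_j$ is $2\omega(t_j)$ times
$$
\pi_2\int_{\bar y_j}^{\bar y_{j+1}}(t_j-a_2)_+\ -\ \pi_1\int_{\bar x_{j-1}}^{\bar x_j}(a_1-t_j)_+, \tag{14}
$$
where $\bar x_0=0$ and $\bar y_{n+1}=1$. This is negative at $\min T$ and positive at $\max T$, so it vanishes at the optimum. In particular, $x_j>t_j$ if and only if $y_j<t_j$.

**The equations.** For $j<n$, take a switch with $I,I'$ on the two sides of $\bar x_j$ and $J,J'$ on the two sides of $\bar y_{j+1}$. It has $\nu=\bar y_{j+1}-\bar y_j$ and $\nu'=\bar x_{j+1}-\bar x_j$. As the intervals shrink to these points, (12) and Lemma B.2 give (5).

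The right sides of (5) are positive, so $x_j>t_j$ and $y_{j+1}<t_{j+1}$. With (14), this gives $y_j<t_j<x_j$ for all $j$ when $n\ge2$. When $n=1$, the same follows from $P>0$. The vanishing of (14) now says that $t_j=\mathbb E[\eta\mid S=t_j]$. This proves (a) and (c).

**The ties.** Quantiles just below $\bar x_j$ in group 1 and just above $\bar y_j$ in group 2 lie in $B$ and have score $t_j$. Together with Lemma B.1, this proves (b). These quantiles are the top of group 1's part of the tie and the bottom of group 2's part. Under random tie-breaking, the former outrank the latter with positive probability. This contradicts (b), so no ordinary score is optimal. ∎

## C Proof of Theorem 6.1

### C.1 A sharp inequality for constant densities

Under a cap-and-floor rule, consider a pair with $\eta=x$ in group 1 and $\eta=y<x$ in group 2. The group 2 score is at least the group 1 score exactly when $(x,y)$ lies in one of the triangles
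$$
\mathcal T_j=\{y_j<y<x<x_j\}.
$$
Put $d_j=x_j-t_j$, $e_j=t_j-y_j$, $D_j=(x_j-y_{j+1})_+$ for $j<n$, and $D_n=0$. With cyclic indices and constants $m_1,m_2>0$, define
$$
\begin{aligned}
\mathcal E&=\tfrac13\sum_j\Big[m_1\big(d_j^3-(D_j-e_{j+1})_+^3\big)+m_2\big(e_j^3-(D_j-d_j)_+^3\big)\Big],\\
\Gamma&=\tfrac12\sum_j\big[(d_j+e_j)^2-D_j^2\big],\qquad W=\sum_j(d_j+e_j-D_j).
\end{aligned}
$$
Direct integration shows that $\mathcal E$ is the total squared displacement when the groups have constant mass densities $m_1,m_2$. Also, $\Gamma$ is the area of $\bigcup_j\mathcal T_j$, and $W$ is the length of $\bigcup_j(y_j,x_j)$.

A *cycle* is a cyclic sequence $z=(e_1,d_1,-D_1,\dots,e_n,d_n,-D_n)$ with all $d_j,e_j,D_j\ge0$, in which every sum of three consecutive entries is nonnegative. Every rule gives a cycle. Indeed, if $D_j>0$, the three sums containing $-D_j$ are
$$
y_{j+1}-y_j,\qquad t_{j+1}-t_j,\qquad x_{j+1}-x_j. \tag{15}
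$$
For $\Lambda>0$ and $K$ as in (6), define
$$
\Psi(z)=\mathcal E-\Lambda\Gamma+\tfrac14K\Lambda^2W .
$$

**Lemma C.1.** *For a cycle $(e,d,-D)$ with $w=d+e-D$, we have $\Psi\ge0$. If $w>0$, equality holds exactly at $(d,e,w)=\Lambda(d^*,e^*,w^*)$. At this point,*
$$
D>0,\qquad \mathcal E/w=K\Lambda^2/4,\qquad\Gamma/w=K\Lambda/2 .
$$
*If $(d,e,w)$ is at distance at least $\theta\Lambda$ from this point, then $\Psi\ge c_\theta\Lambda^2w$. The constant $c_\theta>0$ is uniform over compact sets of positive $(m_1,m_2)$.*

*Proof.* By scaling, take $\Lambda=1$. If $w=0$, then $\Psi=0$. Otherwise,
$$
\frac\Psi w=\psi_{m_1}(d)+\psi_{m_2}(e)+\frac w2+\frac K4,\qquad \psi_\mu(s)=\frac{\mu\,(s^3-(s-w)_+^3)}{3w}-s .
$$
The function $\psi_\mu$ is strictly convex on $s\ge0$. Its minimum is $-V_\mu(w)$, where
$$
V_\mu(w)=\begin{cases}\frac23\sqrt{w/\mu},&\mu w\ge1\quad(\text{at }s=\sqrt{w/\mu}),\\[2pt] \frac1{4\mu}+\frac w2-\frac{\mu w^2}{12},&\mu w\le1\quad(\text{at }s=\frac w2+\frac1{2\mu}).\end{cases}
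$$
Each $V_\mu$ is $C^1$ and strictly concave. It remains to maximize $V_m(w)+V_M(w)-w/2$.

If $M\le4m$, the derivative vanishes at $w^*=\frac49(m^{-1/2}+M^{-1/2})^2\ge1/m$. The maximum is $w^*/2=K/4$, and $d^*+e^*=\frac32w^*$.

If $M\ge4m$, the derivative vanishes at $w^*=(4/(m^2M))^{1/3}\in[1/M,1/m]$. The maximum is $1/(4m)+m(w^*)^2/4=K/4$, and $\rho(m)\ge w^*$.

This proves the inequality and the equality case, and shows that $D>0$ there. Rescaling the minimizer by $c$ multiplies $\mathcal E/w$ by $c^2$ and $\Gamma/w$ by $c$. Stationarity at $c=1$ gives $2\mathcal E=\Gamma$, which yields the stated values.

Finally, if $\Psi/w$ is small, strict concavity forces $w$ close to $w^*$, and strict convexity then forces $(d,e)$ close to $(d^*,e^*)$. Uniformity follows from continuity in $(m_1,m_2)$. ∎

**Lemma C.2.** *The entries of any cycle $z$ can be partitioned into cycles $z^{(1)},\dots,z^{(n)}$ of the form $(e,d,-D)$ such that*
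$$
\Psi(z)\ge\sum_i\Psi(z^{(i)})\ge0.
$$
*For every $s>0$, the number of these cycles with sum less than $s$ is at most the number of consecutive three-term sums of $z$ that are less than $s$.*

*Proof.* We can write $\Psi(z)=\sum_i[h_i(z_i)-c_i(z_i+z_{i+1})]$, where $h_i$ and $c_i$ depend only on $i$ modulo 3. The three functions $c_i(v)$ are
$$
\Lambda v^2/2,\qquad m_2(-v)_+^3/3,\qquad m_1(-v)_+^3/3,
$$
and all are convex.

If $n\ge2$, choose $i$ minimizing $z_{i+1}+z_{i+2}+z_{i+3}$. Comparison with the neighboring sums gives $z_i\ge z_{i+3}$ and $z_{i+4}\ge z_{i+1}$. Remove these three entries to form a cycle, and join $z_i$ to $z_{i+4}$. Convexity gives
$$
c_i(z_i+z_{i+4})+c_i(z_{i+3}+z_{i+1})\ge c_i(z_i+z_{i+1})+c_i(z_{i+3}+z_{i+4}),
$$
so the total value of $\Psi$ does not increase. The two new three-term sums satisfy
$$
z_{i-1}+z_i+z_{i+4}\ge z_{i-1}+z_i+z_{i+1},\qquad z_i+z_{i+4}+z_{i+5}\ge z_{i+3}+z_{i+4}+z_{i+5}.
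$$
So the remainder is a cycle. The number of sums below $s$ does not increase, and it drops whenever the removed sum is below $s$. Induction and Lemma C.1 complete the proof. ∎

### C.2 Proof of (a)

From now on, $c$ and $C$ denote positive constants independent of $\Delta$.

**Upper bound.** Divide $\mathcal O$ into cells of length of order $\Delta^{1/3}$. In each cell, freeze the coefficients and place the periodic pattern with $(d,e,w)=\Lambda(d^*,e^*,w^*)$. A margin of length $O(\Delta)$ keeps the pattern inside the cell.

By Lemma C.1 and uniform continuity, the risk is
$$
(1+o(1))\int_{\mathcal O}\tfrac14K\Lambda^2=(1+o(1))\,b^4\Delta^2/\mathcal K,
$$
and $N$ increases by
$$
(1+o(1))\int_{\mathcal O}\tfrac12f_1f_2K\Lambda=(1+o(1))\,b^2\Delta.
$$
Multiplying $\Lambda$ by a suitable factor $1+o(1)$ makes the rule feasible for (9).

**Lower bound.** Take an optimal rule, and let $\delta=\max_j(x_j-y_j)$. The individuals with $\eta\in(y_j,x_j)$ contribute at least $c(x_j-y_j)^3$ to the risk. Hence $\delta\le CP^{1/3}=O(\Delta^{2/3})$.

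Every $t_j$ lies within $\delta$ of $\mathcal O$. The union of the triangles consists of pairs in $\mathcal I$, apart from a region of area $O(\delta^2)$ near the endpoints. Tightness in (9) therefore gives
$$
\iint_{\bigcup_j\mathcal T_j}f_1(x)f_2(y)\,dx\,dy=b^2\Delta+o(\Delta). \tag{16}
$$

Cut the line into cells of length $\Delta^{1/3}$. The ties in each nonempty cell define a rule of their own, and hence a cycle. Evaluate $\mathcal E,\Gamma,W,\Psi$ for that cycle with the coefficients frozen at a point of $\mathcal O$ nearest to the cell.

Each such rule moves an individual no farther than the full rule does. An individual is moved by at most two of them, and by two only when $\eta$ is within $\delta$ of a cut. Averaging over the offset of the cuts, we may assume that these individuals contribute at most $2\delta\Delta^{-1/3}P=o(P)$ to the risk. Summing over cells gives
$$
\sum\mathcal E\le(1+o(1))P .
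$$
By (16) and subadditivity of area,
$$
\sum\Lambda\Gamma\ge(2-o(1))\,b^4\Delta^2/\mathcal K.
$$
Each cycle has $W\le\Delta^{1/3}+2\delta$, so
$$
\sum\tfrac14K\Lambda^2W\le(1+o(1))\,b^4\Delta^2/\mathcal K.
$$
Lemma C.2 now yields
$$
0\le\sum\Psi\le P-b^4\Delta^2/\mathcal K+o(\Delta^2).
$$
This proves (a). It also shows that
$$
\sum\Psi=o(\Delta^2). \tag{17}
$$

### C.3 Proof of (b) and (c)

**A few ties cover little area.** Given any $r$ ties, the Vitali covering lemma selects disjoint intervals $(y_j,x_j)$ such that each of the $r$ intervals lies in the threefold dilation of a selected one. The selected lengths $l_j$ satisfy $\sum l_j^3\le CP$. By Hölder's inequality, the union of the $r$ triangles has area at most
$$
\tfrac92\sum l_j^2\le Cr^{1/3}P^{2/3}\le Cr^{1/3}\Delta^{4/3}. \tag{18}
$$
With (16), this gives $n\ge c/\Delta$. In particular, switches exist for small $\Delta$.

**The multiplier.** For independent draws from the two groups,
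$$
G(H)=\Pr(S_1\le S_2<\eta_1)+\Pr(\eta_2<S_1\le S_2).
$$
Both events imply $(\eta_1,\eta_2)\in\bigcup_j\mathcal T_j$. Thus $G(H)\le C\Delta$ by (16), and Lemma B.2 gives $\lambda\ge c\Delta$.

**Few gaps are short.** The shrinking switches used to prove (5) have limiting widths
$$
p_j=\min(d_j,\ t_{j+1}-t_j),\qquad p'_j=\min(e_{j+1},\ t_{j+1}-t_j).
$$
Those with indices of the same parity are separated. By Lemma B.2, $p_jp_j'\ge c\lambda^2$ for all but two indices. By (5),
$$
p_j^2\le C\lambda\,(y_{j+1}-y_j),\qquad (p_j')^2\le C\lambda\,(x_{j+1}-x_j). \tag{19}
$$
Summing gives $\sum_j(p_j^2+(p_j')^2)\le C\lambda$. Hence $n\le3+C/\lambda=O(1/\Delta)$.

Fix $\theta\in(0,1)$. If $\min(p_j,p'_j)<\theta\lambda$, then $\max(p_j,p'_j)\ge c\lambda/\theta$, apart from the two exceptions. So there are at most $2+C\theta^2/\Delta$ such indices.

For every other index, the three sums containing $-D_j$ are at least $c\theta^2\Delta$. This follows from (15) and (19) if $D_j>0$, and from $d_j,e_{j+1}\ge\theta\lambda$ if $D_j=0$. Closing up the cycles of the cells affects only $O(\Delta^{-1/3})$ sums.

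**Periodicity.** Apply Lemma C.2 in every cell. At most $(C\theta^2+o(1))/\Delta$ of the resulting triples have $w<c\theta^2\Delta$. Any other triple at distance at least $\theta\Delta$ from its optimal pattern has $\Psi\ge c'_\theta\Delta^3$, by Lemma C.1. By (17), there are only $o(1/\Delta)$ such triples.

The triples partition the entries $d_j,e_j,-D_j$. Letting $\theta\to0$ slowly, we conclude that all but $o(n)$ entries are within $o(\Delta)$ of their optimal values. The optimal value of $D$ is at least $c\Delta$, and $t_{j+1}-t_j=d_j+e_{j+1}-D_j$ whenever $D_j>0$. This proves (b).

**Random tie-breaking.** Suppose $M\le4m$ on $\mathcal O$. Then $d^*+e^*=\frac32w^*$ and $d^*,e^*\le w^*$, so
$$
\tfrac12\le d^*e^*/(w^*)^2\le\tfrac9{16}. \tag{20}
$$
Discard the exceptional ties in (b), their neighbors, and the first and last tie. By (18), their triangles cover area $o(\Delta)$.

At each remaining tie, all tied individuals are in $\mathcal I$. The tied pairs occupy area $(1+o(1))\Lambda^2d^*e^*$, and random tie-breaking reverses half of them. The set $\mathcal T_j\setminus\mathcal T_{j+1}$ has area
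$$
(1+o(1))\,\tfrac12\Lambda^2\big[(\tfrac32w^*)^2-(\tfrac12w^*)^2\big]=(1+o(1))\,\Lambda^2(w^*)^2 .
$$
These sets are disjoint. By (16), their areas weighted by $f_1(t_j)f_2(t_j)$ sum to $(1+o(1))b^2\Delta$. The fraction of the correction that is lost is therefore a weighted average of $d^*e^*/(2(w^*)^2)$, up to $o(1)$. Inequality (20) proves (c). ∎

## D Proof of Proposition 7.1

Divide $B$ into $r$ equal cells for each group, and let $\tau_0<\dots<\tau_r$ be a uniform grid on $T$. The nodes are $(i,j,l,c)$ with $0\le i,j,l\le r$ and $0\le c\le r^2$. There are three kinds of arcs:

- increase $i$ by one, giving score $\tau_l$ to the next cell of group 1;
- increase $j$ by one and $c$ by $i$, giving score $\tau_l$ to the next cell of group 2;
- increase $l$ by one, at no cost.

An assignment arc costs the risk of its cell. Individuals below $B$ receive the minimum of $\eta$ and the score of their group's first cell. Individuals above $B$ receive the maximum of $\eta$ and the score of their group's last cell. Their risk is charged to the arcs of those cells.

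Take a shortest path from the origin to a node with $i=j=r$ and $c\ge r^2(\frac12-\kappa)$. It defines nondecreasing $q_1,q_2$ with $N\ge b^2c/r^2$, so it is feasible for (9).

To bound its cost, take a minimizer of (9). On each cell, replace $q_1$ by its infimum rounded down to the grid, and $q_2$ by its supremum rounded up. This cannot decrease $N$. By monotonicity, it changes each $q_k$ by $O(1/r)$ in $L^1(B)$. The score of a first cell is at least $q_k(u_0+)-|T|/r$, and that of a last cell is at most $q_k(u_1-)+|T|/r$. Since $\ell$ is Lipschitz, the total risk grows by $O(1/r)$. Listing group 1 first at each grid value turns this assignment into an admissible path.

Finally, if the shortest path overshoots the constraint, mix its CDFs with $F$ until $N=b^2(\frac12-\kappa)$. This is possible by continuity, and by (8) it does not increase the risk. Breaking ties as in Lemma B.1 gives a feasible solution of (3). ∎
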